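# Asymptotically minimax estimation of the conditional expected shortfall by weighting smooth conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric estimation of the conditional expected shortfall from $T$ iid observations. The $d$ covariates have a positive continuous density on a cube, and the conditional quantiles in the left tail have an integer number $s>d/2$ of square-integrable derivatives. Let $r=s/(2s+d)$. If the Sobolev norm of the $p$th quantile is integrable against $p^{\xi-1}\,\mathrm dp$, with $0<\xi<1$, the minimax rate in $L^2$ is $T^{-\min(r,1-\xi)}$. The classical rate therefore survives for a range of tails with infinite variance. For $\xi<1-r$ and a regular conditional density, we find the exact local asymptotic minimax constant over all estimators. A single estimator attains it by giving different data-driven weights to different conditional quantiles, with no knowledge of the smoothness, the tails or the design. When smoothness is measured in the Wasserstein metric, linear smoothers of the usual unweighted response are inefficient unless the left tail is Gaussian. Their relative efficiency is zero when that tail has infinite variance.

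Keywords: expected shortfall, quantile regression, Pinsker bound, heavy tails, adaptive estimation.

## 1. Introduction

The regression quantiles of Koenker and Bassett [11] describe a whole conditional distribution, so its features can be estimated by combining them. How to combine them is less obvious, because some quantiles are estimated much more precisely than others. We study this question for a feature that is central to risk management.

Let $Y_t$ be a return and $X_t$ a vector of $d$ covariates. Let $F(y\,|\,x)$ be the conditional distribution function and $Q(p\,|\,x)$ the conditional quantile function (CQF). For fixed $\alpha\in(0,1)$, the conditional expected shortfall (CES) is

$$\tau(x)=\frac1\alpha\int_0^\alpha Q(p\,|\,x)\,\mathrm dp .$$

Peracchi and Tanase [19] estimate it by integrating an estimated CQF. Leorato, Peracchi and Tanase [12] introduced weighted integrated CQF (WICQF) estimators. They replace the constant $1/\alpha$ by the weights that minimize the asymptotic variance subject to

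$$\int_0^\alpha w(p)\,\mathrm dp=1,\qquad \int_0^\alpha w(p)Q(p\,|\,x)\,\mathrm dp=\tau(x), \tag{1.1}$$

and they compute sizeable gains for fat tails.

Their work leaves two questions open. The first is whether a feasible estimator gains anything, since (1.1) involves the estimand. If the constraint is imposed exactly on the estimated quantiles, the weighted and unweighted estimators coincide. If it is imposed up to a tolerance, [12] establishes only consistency. The second question, raised in [12], is what happens when the extreme quantiles are not ignored.

We answer both questions for nonparametric regression with iid data and integrated squared error. We assume that the conditional quantiles up to level $\alpha$ have Sobolev smoothness $s>d/2$, and we put $r=s/(2s+d)$. There are three main results.

First, if the Sobolev norm of the $p$th quantile may grow roughly like $p^{-\xi}$, with $0<\xi<1$, the minimax rate is $T^{-\min(r,1-\xi)}$. No conditional density is needed. The classical rate is thus lost at the tail index $1-r$, which is strictly larger than the index $1/2$ at which the variance becomes infinite.

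Second, for $\xi<1-r$ and a regular conditional density, we obtain the exact local minimax constant and a feasible WICQF estimator that attains it adaptively. The constant integrates, over locations and frequencies, the value of the variance minimization problem of [12] with (1.1) relaxed to a bound on the bias.

Third, under the same conditions, we compare this constant with the risk of unweighted linear smoothers. The gain is strict for every non-Gaussian tail when smoothness is measured in the Wasserstein metric. In location-scale models, the reduction in variance computed in [12] is realized without knowing the shape of the distribution.

Nonparametric estimators of the CES have been studied by Scaillet [21], Cai and Wang [4], Kato [10] and Olma [18]. Linton and Xiao [13] consider infinite variance, where their estimator converges more slowly than a quantile estimator. Yu et al. [25] obtain error bounds for a robust estimator when a moment of order greater than one exists. Martins-Filho et al. [14] pool tail observations under a location-scale model. These papers do not give exact minimax constants. Our assumption that all tail quantiles are smooth is stronger than smoothness of $\tau$ and $Q(\alpha\,|\,\cdot)$ alone, and it is the source of the improvements. It still allows the shape and the index of the tail to vary with $x$. Kai et al. [9] and Zhao and Xiao [26] also combine quantiles in nonparametric regression, but use location-scale structure to identify their target.

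Exact constants go back to Pinsker [20]. See Golubev [8] for the local formulation, Efromovich and Pinsker [6] for heteroskedastic regression, and Efromovich [5] for a known parametric family of conditional laws. Closest in structure is Matsuda [15], who obtains sharp adaptive estimators, also of linear combinations, in a Gaussian sequence model with finitely many components. In our problem the components form a continuum, their covariance is unknown and depends on $x$, and the combination of interest may have infinite variance. We borrow linear aggregation from Nemirovski [16], a median device from Nemirovsky and Yudin [17], and the van Trees approach to Pinsker's bound from Belitser and Levit [2].

Section 2 defines the estimators and Section 3 gives the minimax rate. Section 4 chooses the weights from the data. Section 5 contains the efficiency theorem, Section 6 evaluates the gains, and Section 7 concludes. The proofs are in the appendix.

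## 2. Estimation of the CES

We maintain the following condition.

**C.1** The pairs $(X_t,Y_t)$, $t=1,\dots,T$, are iid, and $X_t$ has a positive continuous density $g$ on $\mathcal X=[0,1]^d$. The smoothness index $s$ is an integer larger than $d/2$.

We write $Q_p=Q(p\,|\,\cdot)$, and $\|\cdot\|$ for the norm of $L^2(\mathcal X,\mathrm dx)$. The Sobolev norm is given by $\|f\|_s^2=\|f\|^2+\|\nabla^sf\|^2$, where $\nabla^sf$ is the array of all $d^s$ partial derivatives of order $s$. Functions with finite Sobolev norm are taken to be continuous. The levels are grouped into blocks

$$B_j=(\rho_j/2,\rho_j],\qquad \rho_j=\alpha2^{-j},\qquad j\ge0 .$$

All estimators are defined for large $T$, and minimizers are chosen measurably.

**Definition 1.** *Given $n\le T$, $h\in\{1,\frac12,\frac14,\dots\}$ and an integer $k\ge1$, divide $\mathcal X$ into cubic cells of side $h$, and each cell into $(4dk^2)^d$ equal subcubes. For a polynomial $\pi$ and a subcube $S$, let $\epsilon_S(\pi)$ be the empirical $p$-quantile of the residuals $Y_t-\pi(X_t)$ with $t\le n$ and $X_t\in S$. On each cell, the local quantile estimator $\tilde Q_p$ is a polynomial of degree less than $k$ that minimizes $\max_S|\epsilon_S(\pi)|$, truncated at $\pm K(p)$. It is zero on cells with an empty subcube.*

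Unless stated otherwise, $K(p)=p^{-1}\log T$. This criterion can be analyzed at extreme levels and without a density.

Our WICQF estimators use weights that depend on the level, the location and the frequency. Let $T_2=\lfloor T/\log T\rfloor$ and $T_1=T-3T_2$. The score of a local quantile estimator is the signed measure

$$\Psi_p=\frac1{T_1-n}\sum_{n<t\le T_1}\bigl(p-\mathbb 1\{Y_t\le\tilde Q_p(X_t)\}\bigr)\,\delta_{X_t}.$$

For an interval $B$, put $\tilde Q_B=\int_B\tilde Q_p\,\mathrm dp$ and $\Psi_B=\int_B\Psi_p\,\mathrm dp$. Let $P_\lambda$ be the filter on $\mathbb R^d$ that multiplies the Fourier transform by $\mathbb 1\{|\omega|\le\lambda\}$.

A window for a dyadic cube $\Omega\subset\mathcal X$ is a smooth function $0\le\chi\le1$ with compact support in the interior of $\Omega$. Fix a sequence of windows that contains, for every $\Omega$ and $\varepsilon>0$, a window equal to one outside a fraction $\varepsilon$ of $\Omega$.

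**Definition 2.** *Let $m=\lfloor\log\log T\rfloor$. A WICQF estimator is a linear combination $\hat\tau(\mathbf w)$, with coefficient vector $\mathbf w$, of the curves*

$$\tilde Q_B,\qquad \chi^2\tilde Q_B,\qquad \chi P_\lambda(\chi\tilde Q_B),\qquad \chi P_\lambda(\chi\Psi_B). \tag{2.1}$$

*The indices range as follows:*

*(i) $B$ is one of the $2^m$ equal parts of a block $B_j$ with $T\rho_j\ge1$;*

*(ii) $\chi$ is one of the first $m$ windows, and $\lambda\in[1,T]$ is an integer power of $2^{1/2^m}$;*

*(iii) the local quantile estimator has $k\le m$, $h\ge1/T$ and $n=\lfloor2^{-i}T\rfloor$ with $1\le i\le m$.*

The number of curves is at most a power of $\log T$. Adding a multiple of $\Psi_p$ to $\tilde Q_p$ amounts to a Newton step. The step size is absorbed in $\mathbf w$, so no density is estimated.

## 3. Rates of convergence

For $0<\xi<1$ and $M>0$, let $\mathcal Q(s,\xi,M)$ be the set of CQFs with

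$$\sup_xQ(\alpha\,|\,x)\le M,\qquad\int_0^\alpha\|Q_p\|_s\,p^{\xi-1}\,\mathrm dp\le M .$$

For large $M$, this class contains any given generalized Pareto (GP) model $Q(p\,|\,x)=\mu(x)+\sigma(x)(1-p^{-\gamma(x)})/\gamma(x)$ with smooth parameters and $0<\gamma(x)<\xi$.

**Theorem 1.** *Under C.1, as $T\to\infty$,*

$$\inf_{\hat\tau}\ \sup_{Q\in\mathcal Q(s,\xi,M)}\mathbb E\|\hat\tau-\tau\|^2\asymp T^{-2\min(r,\,1-\xi)},$$

*where the infimum is over all estimators.*

The estimator in the proof integrates $\tilde Q_p$ with a bandwidth of order $(Tp)^{-1/(2s+d)}$, and it uses knowledge of $(s,\xi,M)$. Extreme quantiles are thus pooled over wide regions and central quantiles over narrow ones.

The term $T^{-(1-\xi)}$ is already present without covariates. The rate is therefore the worse of the rates due to dimension and to heavy tails, and the two costs do not compound. For $s=d=2$, the classical rate $T^{-1/3}$ holds up to $\xi=2/3$, which corresponds to moments of order $3/2$.

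## 4. Data-dependent choice of weights

Exact constants depend on the distribution, so we now work near a reference CQF $Q^\circ$, with quantile density $q^\circ=\partial Q^\circ/\partial p$.

**C.2** The function $q^\circ$ is positive, and $q^\circ$ and $\partial q^\circ/\partial p$ are continuous on $(0,1)\times\mathcal X$. For some $\xi\in(0,1-r)$,
$$\int_0^\alpha\|Q^\circ_p\|_s^2\,p^{2\xi-1}\,\mathrm dp<\infty .$$

Departures from $Q^\circ$ are measured in a Hilbert space $\mathbb H$ of functions on $(0,\alpha]$.

**C.3** One of the following holds.

(i) *Nonparametric case.* $\mathbb H=L^2(\nu(p)\,\mathrm dp)$, where $\nu$ is continuous on $(0,\alpha]$ and $\nu(p)\ge cp^{2\xi-1}$ for some $c>0$.

(ii) *Location-scale case.* $Q^\circ(p\,|\,x)=\mu(x)+\sigma(x)\zeta(p)$ with $\sigma>0$ and $\zeta(0+)=-\infty$. The functions $1/\zeta'$ and $\zeta/\zeta'$ have square-integrable derivatives on $(0,\alpha]$. The space $\mathbb H$ is the span of $1$ and $\zeta$, with any inner product.

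In case (i), the choice $\nu\equiv1$ gives, up to a constant factor, the quadratic Wasserstein distance between left tails. In case (ii), the integrability conditions say that the left tail has finite Fisher information for location and scale.

For $L>0$ and $0<\delta\le1/2$, let $\mathcal N_\delta$ be the set of CQFs that have a derivative $q$ in $p$, continuous in $p$, with

$$\sup_{p,x}|q/q^\circ-1|\le\delta,\qquad\|Q-Q^\circ\|_{s,\mathbb H}\le L .$$

Here $\|\cdot\|_{s,\mathbb H}$ is the Sobolev norm of an $\mathbb H$-valued function of $x$. It involves only the levels up to $\alpha$.

We impose the consistency constraint (1.1) in mean square over $x$. Let $\check Q$ be the local quantile estimator at level $\alpha$ with $n=\lfloor T/2\rfloor$, $k=d$ and $h\asymp T^{-1/(2d)}$. As in [1, 13, 18], form the responses

$$Z_t=\check Q(X_t)-\alpha^{-1}\bigl(\check Q(X_t)-Y_t\bigr)_+ . \tag{4.1}$$

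Split the last $3T_2$ observations into three equal groups. In group $l$, let $\bar\tau_l$ be the least squares fit of $Z_t$ by polynomials of degree less than $d$ on equal cubes of volume $\asymp T^{-1}\log^3T$. Set $\bar\tau_l=0$ if the empirical second-moment matrix of an $L^2(\mathrm dx)$-orthonormal basis of these piecewise polynomials has an eigenvalue below $1/\log T$. Each $\bar\tau_l$ is an unweighted estimator with little bias and a large variance.

**Definition 3.** *Let $\hat{\mathbf w}_l$ minimize $\|\hat\tau(\mathbf w)-\bar\tau_l\|$, for $l=1,2,3$. Among the three curves $\hat\tau(\hat{\mathbf w}_l)$, take the two that are closest in $L^2$. The feasible WICQF estimator $\hat\tau^*$ is the first of these two.*

This estimator depends only on the data and on $\alpha$. It performs as well as the best weights chosen with knowledge of $\tau$.

**Theorem 2.** *Under C.1–C.3, uniformly over $Q\in\mathcal N_{1/2}$,*

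$$\mathbb E\|\hat\tau^*-\tau\|^2=\mathbb E\min_{\mathbf w}\|\hat\tau(\mathbf w)-\tau\|^2+o(T^{-2r}).$$

## 5. Asymptotically efficient WICQF estimators

Let $\mathcal W$ be the set of bounded measurable functions on $(0,\alpha]$ that vanish near zero, and let $w_0\equiv1/\alpha$ be the uniform weight. Put

$$\langle w,u\rangle=\int_0^\alpha wu\,\mathrm dp,\qquad\|w\|_*=\sup\{\langle w,u\rangle:\|u\|_{\mathbb H}\le1\},$$

$$\mathrm{AV}_x(w)=\int_0^\alpha\!\!\int_0^\alpha w(p)w(z)\,[\min(p,z)-pz]\,q^\circ(p\,|\,x)\,q^\circ(z\,|\,x)\,\mathrm dp\,\mathrm dz .$$

The smallest variance compatible with a bias tolerance $\beta>0$ is

$$v(x,\beta)=\inf\{\mathrm{AV}_x(w):w\in\mathcal W,\ \|w-w_0\|_*\le\beta\}. \tag{5.1}$$

In case (ii), setting $\beta=0$ gives the constraint (1.1), and hence the continuum version of the problem in [12]. In case (i), $\|w-w_0\|_*=0$ forces uniform weights, so any gain must come from accepting some bias. Define

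$$V=\frac1{(2\pi)^d}\int_{\mathcal X}\int_{\mathbb R^d}\frac{v(x,|\omega|^s)}{g(x)}\,\mathrm d\omega\,\mathrm dx, \tag{5.2}$$

$$\mathcal R(V)=\min_{b>0}\{Vb^{-d}+L^2b^{2s}\}=\frac{2s+d}{d}\,L^{2-4r}\Bigl(\frac{d\,V}{2s}\Bigr)^{2r}. \tag{5.3}$$

The next theorem is our main result.

**Theorem 3.** *Suppose that C.1–C.3 hold. Then $0<V<\infty$, and:*

*(a) For every $\delta\in(0,1/2]$, with the infimum taken over all estimators,*
$$\liminf_{T\to\infty}\ T^{2r}\inf_{\hat\tau}\sup_{Q\in\mathcal N_\delta}\mathbb E\|\hat\tau-\tau\|^2\ge\mathcal R(V).$$

*(b) The feasible WICQF estimator satisfies*
$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ T^{2r}\sup_{Q\in\mathcal N_\delta}\mathbb E\|\hat\tau^*-\tau\|^2=\mathcal R(V).$$

The estimators in part (a) may use $s$, $L$, $\mathbb H$, $Q^\circ$ and $g$, whereas $\hat\tau^*$ uses none of them. In case (ii), nothing is therefore lost by not knowing $\zeta$, or even that the tail has a location-scale form.

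The proof also describes efficient weights. At location $x$ and frequency $\omega$, they approximately solve (5.1) with $\beta=|b_T\omega|^s$, where $b_T\asymp T^{-1/(2s+d)}$. The tolerance is small at low frequencies and large at high frequencies, where the extreme quantiles can be dropped. For this reason $V$ can be finite when $\mathrm{AV}_x(w_0)$ is not.

## 6. Asymptotic efficiency gains

Let $Z^0_t$ be the response (4.1) with the true $Q_\alpha$ in place of $\check Q$. An *unweighted linear smoother* has the form $\hat\tau_0(x)=\sum_tK_t(x)Z_t^0$, where the functions $K_t$ may depend on $X_1,\dots,X_T$ and on the class $\mathcal N_\delta$. This covers kernel, local polynomial, spline and series smoothers with any tuning that does not use the responses. It includes the infeasible estimator to which that of Olma [18] is asymptotically equivalent. Let

$$V_0=\frac1{(2\pi)^d}\int_{\mathbb R^d}\Bigl(1-\frac{|\omega|^s}{\|w_0\|_*}\Bigr)_+^2\mathrm d\omega\ \int_{\mathcal X}\frac{\mathrm{AV}_x(w_0)}{g(x)}\,\mathrm dx\in(0,\infty].$$

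In case (ii), the gain computed in [12] corresponds to

$$\mathrm{eff}=1-\frac{\inf\{\mathrm{AV}_x(w):w\in\mathcal W\text{ satisfies (1.1) under }Q^\circ\}}{\mathrm{AV}_x(w_0)},$$

which does not depend on $x$.

**Theorem 4.** *Suppose that C.1–C.3 hold.*

*(a) We have $V\le V_0$ and, with the infimum taken over unweighted linear smoothers,*
$$\lim_{\delta\to0}\ \liminf_{T\to\infty}\ T^{2r}\inf_{\hat\tau_0}\sup_{Q\in\mathcal N_\delta}\mathbb E\|\hat\tau_0-\tau\|^2\ge\mathcal R(V_0).$$

*(b) In case (i) with $\nu\equiv1$, we have $V<V_0$ unless, for almost every $x$, the conditional density under $Q^\circ$ is proportional to a normal density below its $\alpha$-quantile.*

*(c) In case (ii) with $V_0<\infty$, we have $V\le(1-\mathrm{eff})V_0$. For the GP tail $\zeta(p)=(1-p^{-\gamma})/\gamma$ with $0<\gamma<1/2$,*
$$1-\mathrm{eff}=\frac{2-\alpha+2\gamma}{1-\alpha+(1-2\gamma)^{-1}}. \tag{6.1}$$

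Relative to the best unweighted linear smoother, weighting thus reduces the asymptotic maximum risk by at least the fraction $1-(V/V_0)^{2r}$. This fraction is one if the left tail has infinite conditional variance on a set of positive measure. Table 1 gives values for GP tails.

**Table 1:** The variance gain eff and the guaranteed reduction $1-(1-\mathrm{eff})^{2r}$ in asymptotic maximum risk, in percent. The model is case (ii) with a GP tail, $\alpha=.10$, $s=2$ and $d=1$.

| $\gamma$ | .1 | .2 | .3 | .4 | .45 | $[.5,.6)$ |
|---|---|---|---|---|---|---|
| eff | 2.3 | 10.4 | 26.5 | 54.2 | 74.3 | 100 |
| Risk reduction | 1.9 | 8.4 | 21.8 | 46.5 | 66.3 | 100 |

## 7. Conclusions

When the tail quantiles are smooth in the covariates, weighting them yields gains that a feasible estimator can realize, with no trimming of the estimand. Under C.1–C.3, the resulting estimator is locally asymptotically minimax among all estimators, including in cases with infinite variance.

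Our results concern iid data and integrated loss. They do not cover dependent observations, pointwise inference, or the exact constant when $\xi\ge1-r$. The family in Definition 2 is designed for asymptotic analysis, and we have not studied its performance in finite samples.

## Appendix A.

The positive constants $C$ and $c$ do not depend on $T$ or on the member $Q$ of the class considered. We write $Y_t=Q(U_t\,|\,X_t)$, with $U_t$ uniform and independent of $X_t$, and $\|f\|_E=(\mathbb E\|f\|^2)^{1/2}$.

For a local quantile estimator, put $N=nh^d$. Let $a_p(x)$ be the sup-norm distance, on the cell containing $x$, from $Q_p$ to the polynomials of degree less than $k$. Let $s'$ be an integer with $d/2<s'\le\min(s,k)$. The Bramble–Hilbert lemma and Sobolev's inequality [3, Chapter 4] bound this distance by $Ch^{s'-d/2}$ times the $L^2$ norm of $\nabla^{s'}Q_p$ on the cell. Summing over cells gives

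$$\|a_p\|\le Ch^{s'}\|Q_p\|_s . \tag{A.1}$$

**Lemma 1.** *Let $B=(\rho/2,\rho]$ with $\rho\le\alpha$, and let $\eta=(1-\alpha)/4$. Suppose that $|Q|\le\Lambda$ at the levels in $[\rho/4,(1+\eta)\rho]$, and that $\sup_x|Q_p(x)|\le K(p)\le K$ on $B$. Then $|\tilde Q_p-Q_p|\le5a_p+e_p$ for $p\in B$, where, for every $x$,*

$$\int_B\bigl(\mathbb E\,e_p(x)^2\bigr)^{1/2}\mathrm dp\le C\Lambda(\rho/N)^{1/2}+CK\rho\,e^{-cN\rho}.$$

*If $Q$ is also $\Lambda'$-Lipschitz in $p$ at those levels, then $\mathbb E\,e_p(x)^4\le C\Lambda'^4N^{-2}+CK^4e^{-cN\rho}$. The constants depend only on $\alpha$, $d$, $k$ and $g$.*

*Proof.* Fix a cell. Let $\epsilon_S$ be the empirical $p$-quantile of $Y_t-Q_p(X_t)$ on $S$, with $\epsilon_S=\infty$ if $S$ is empty, and let $\epsilon=\max_S|\epsilon_S|$. If $\epsilon<\infty$, the criterion is at most $a_p+\epsilon$ at the best approximation $\pi_0$ to $Q_p$, and hence also at the minimizer $\hat\pi$.

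By Markov's inequality for polynomials, the oscillation of $\hat\pi-\pi_0$ on a subcube is at most half of its sup norm on the cell. On the subcube where that norm is attained, $\hat\pi-\pi_0$ therefore has constant sign and modulus at least half the norm. The two residual quantiles on that subcube differ by at least this amount, so $\sup|\hat\pi-\pi_0|\le4(a_p+\epsilon)$. Truncation does not increase the error, so we may take $e_p=\min(2K,4\epsilon)$.

Let $\bar Q(p)=\mathbb E[Q_p(X)\,|\,X\in S]$. For $0\le z\le\eta\rho$, put $D(p,z)=\bar Q(p+z)-\bar Q(p-z)$. The subset $S'$ of $S$ on which $Q_{p+z}-Q_{p-z}\le2D(p,z)$ has conditional probability at least $1/2$. Define

$$A^+=\{U\le p\}\cup\{U\le p+z,\ X\in S'\},\qquad A^-=\{U\le p-z\}\cup\{U\le p,\ X\notin S'\}.$$

Given $X\in S$, their probabilities lie in $[p+z/2,p+z]$ and $[p-z,p-z/2]$. The residual $Y-Q_p(X)$ is at most $2D$ on $A^+$ and at least $-2D$ off $A^-$. Hence $|\epsilon_S|>2D$ implies

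$$\sum_{t\le n}\mathbb 1\{X_t\in S\}(\mathbb 1_{A_t^+}-p)\le0\qquad\text{or}\qquad\sum_{t\le n}\mathbb 1\{X_t\in S\}(\mathbb 1_{A_t^-}-p)\ge0 .$$

The summands have second moments at most $C\rho\Pr\{X\in S\}$, and $\Pr\{X\in S\}\ge ch^d$. Bernstein's inequality gives

$$\Pr\{|\epsilon_S|>2D(p,z)\}\le2\exp(-cNz^2/\rho).$$

Let $z_i=i(\rho/N)^{1/2}$, and let $I\ge0$ be the last index with $z_I\le\eta\rho$. Then

$$\min(K,|\epsilon_S|)\le\sum_{i=1}^I2D(p,z_i)\mathbb 1\{|\epsilon_S|>2D(p,z_{i-1})\}+K\,\mathbb 1\{|\epsilon_S|>2D(p,z_I)\}.$$

By Minkowski's inequality, the $L^4$ norm of the left side is at most $C\sum_{i\le I}D(p,z_i)e^{-ci^2}+CKe^{-cN\rho}$. The first claim follows from $\int_BD(p,z)\,\mathrm dp\le4\Lambda z$, and the second from $D(p,z)\le2\Lambda'z$. ∎

### Proof of Theorem 1

Replace $Y_t$ by $\min(Y_t,M)$, which does not change the quantiles up to level $\alpha$. The function $\ell(p)=\sup_x(-Q_p(x))_+$ is nonincreasing and at most $C\|Q_p\|_s$. It follows that $|Q_p|\le C_0Mp^{-\xi}$ on $(0,\alpha]$, with $C_0=C_0(s,d)$. It also follows that $\Lambda_j=M+\ell(\rho_j/4)$ satisfies $\sum_j\rho_j^\xi\Lambda_j\le C$.

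On each block with $T\rho_j\ge1$, use $n=\lfloor T/2\rfloor$, $k=s$ and $K(p)=C_0Mp^{-\xi}$. Let $h_j$ be the largest power of two not exceeding $(T\rho_j)^{-1/(2s+d)}$. Then $N\rho_j\asymp(T\rho_j)^{2r}$, and (A.1) and Lemma 1 give

$$\Bigl\|\int_{B_j}(\tilde Q_p-Q_p)\,\mathrm dp\Bigr\|_E\le Cc_j\,\rho_j^{1-\xi}(T\rho_j)^{-r}+C\rho_jK(\rho_j/2)\,e^{-c(T\rho_j)^{2r}}. \tag{A.2}$$

Here $c_j=\int_{B_j}\|Q_p\|_sp^{\xi-1}\mathrm dp+\rho_j^\xi\Lambda_j$, so $\sum_jc_j\le C$. The first terms in (A.2) sum to at most $CT^{-\min(r,1-\xi)}$, and the second terms to at most $CT^{\xi-1}$. Estimate the remaining blocks by zero. This adds an error of at most $CT^{\xi-1}$, because $\int_0^\rho\|Q_p\|\,\mathrm dp\le M\rho^{1-\xi}$. The upper bound follows.

For small $c$, the class contains all Gaussian regressions $Q_p=f+c\,\Phi^{-1}(p)$ with $\|f\|_s\le c$. Their minimax risk is at least of order $T^{-2r}$ (Stone [22]). The class also contains the law $Y\equiv0$, and the law under which, independently of $X$, $Y=-\xi MT^\xi$ with probability $1/T$ and $Y=0$ otherwise. The two values of $\tau$ differ by $\xi MT^{\xi-1}/\alpha$. The two samples can be coupled to agree with probability $(1-1/T)^T\ge1/4$. Every estimator therefore has risk at least $cT^{2\xi-2}$ under one of these laws. ∎

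### Proof of Theorem 2

We first record some bounds that hold uniformly on $\mathcal N_{1/2}$. In both cases of C.3, $\int_0^\alpha u^2p^{2\xi-1}\mathrm dp\le C\|u\|_{\mathbb H}^2$. Hence $\int_0^\alpha\|Q_p\|_s^2p^{2\xi-1}\mathrm dp\le C$. The functions $Q$, $q$ and $1/q$ are bounded on compact sets of levels. For $p$ in such a set and all $y$, this gives

$$|F(y\,|\,x)-p|\le C|y-Q_p(x)|. \tag{A.3}$$

Conditions C.2 and C.3 persist when $\xi$ is increased within $(0,1-r)$. By the Cauchy–Schwarz inequality and the bound on $|Q_p|$ in the previous proof, we may therefore assume from now on that

$$\tfrac12<\xi<1-r,\qquad\mathcal N_{1/2}\subset\mathcal Q(s,\xi,M),\qquad\mathbb E\bigl[(-Y)_+^{1/\xi}\,\big|\,X\bigr]\le C. \tag{A.4}$$

**Lemma 2.** *Fix $\rho\in(0,\alpha)$ and $k$, let $s'$ be as in (A.1), and suppose that $N\ge T^c$. Uniformly over $\mathcal N_{1/2}$, $x\in\mathcal X$ and $p\in[\rho,\alpha]$,*

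$$\mathbb E\,e_p(x)^4\le CN^{-2},\qquad\mathbb E\int_{\mathcal X}|\tilde Q_p-Q_p|^4\,\mathrm dx\le CN^{-2}+Ch^{2s'+(2s'-d)/3}.$$

*Proof.* The first bound follows from Lemma 1. Put $J(x)=\int_\rho^\alpha a_p(x)^2\,\mathrm dp$. By (A.1), $\int J\le Ch^{2s'}$. As $J$ is constant on cells, $J\le Ch^{2s'-d}$. The map $p\mapsto a_p(x)$ is bounded and Lipschitz on $[\rho,\alpha]$, so it is at least $a_p(x)/2$ on an interval of length $ca_p(x)$. Thus $a_p^3\le CJ$, and $\int a_p^4\le C(\sup J)^{1/3}\int J$. ∎

Condition on the first $T_1$ observations, and write $\mathbb E_1$ for the conditional expectation. Let $\Pi$ be the orthogonal projection on the span of the curves (2.1). Then $\hat\tau(\hat{\mathbf w}_l)=\Pi\bar\tau_l$, and

$$\|\hat\tau^*-\tau\|^2=\min_{\mathbf w}\|\hat\tau(\mathbf w)-\tau\|^2+\|\hat\tau^*-\Pi\tau\|^2 .$$

The distances $D_l=\|\Pi(\bar\tau_l-\tau)\|$ are conditionally iid. Let $D_{(2)}$ be their median. The two closest curves are within $2D_{(2)}$ of each other, and one of them is within $D_{(2)}$ of $\Pi\tau$. Since $D_{(2)}^2\le\sum_{l<l'}D_lD_{l'}$,

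$$\mathbb E_1\|\hat\tau^*-\Pi\tau\|^2\le9\,\mathbb E_1D_{(2)}^2\le27(\mathbb E_1D_1)^2. \tag{A.5}$$

Write $Z_t=\tau(X_t)+R(X_t)+\varepsilon_t$, where $\mathbb E_1[\varepsilon_t\,|\,X_t]=0$ and

$$R(x)=-\frac1\alpha\int_{Q_\alpha(x)}^{\check Q(x)}\bigl(F(y\,|\,x)-\alpha\bigr)\,\mathrm dy .$$

By (A.3) and Lemma 2 with $s'=\min(s,d)$,

$$\mathbb E\|R\|^2\le CT^{-1}+CT^{-(8s'-d)/(6d)}.$$

The exponent $(8s'-d)/(6d)$ exceeds $2r$. For $s\ge d$ it equals $7/6$, and for $s<d$ the inequality is equivalent to $(2s-d)(8s+d)>0$.

By the matrix Chernoff inequality [23], applied on each cube, the eigenvalue condition fails with probability at most $CTe^{-c\log^2T}$. On that event $D_1\le\|\tau\|\le C$. Otherwise, the least squares fit is a linear map $A:\mathbb R^{T_2}\to L^2$ with $\|Az\|^2\le T_2^{-1}|z|^2\log T$. It reproduces piecewise polynomials, and these approximate $\tau$ with squared error $C(T^{-1}\log^3T)^{2s'/d}\le C/T$. The term $\tau+R$ therefore contributes at most $C(\log T)^{1/2}(T^{-1/2}+\|R\|)$ to $\mathbb E_1D_1$.

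For a unit vector $f$ in the range of $\Pi$, we have $\int fA\varepsilon=\sum_tc_t\varepsilon_t$ with $|c|^2\le T_2^{-1}\log T$. The inequality of von Bahr and Esseen [24] bounds the absolute moment of order $1/\xi\in(1,2)$ of a sum of independent centered variables by twice the sum of their moments. Apply it given the covariates, and use (A.4) and $|\check Q|\le\alpha^{-1}\log T$. With Hölder's inequality, this gives

$$\mathbb E_1\Bigl|\sum_tc_t\varepsilon_t\Bigr|\le C(\log T)^{3/2}\,T_2^{\xi-1}.$$

Sum over an orthonormal basis of the range of $\Pi$, whose dimension is at most a power of $\log T$. We obtain

$$\mathbb E(\mathbb E_1D_1)^2\le(\log T)^C\bigl(T^{-1}+\mathbb E\|R\|^2+T^{-2(1-\xi)}\bigr)=o(T^{-2r}).$$

The theorem follows from (A.5). ∎

### Proof of Theorem 3

Let $w_\rho=\alpha^{-1}\mathbb 1_{(\rho,\alpha]}$. By the Cauchy–Schwarz inequality, $\|w_{\rho'}-w_\rho\|_*\le C_1\rho^{1-\xi}$ for $0\le\rho'\le\rho$. Moreover, $\alpha^2\mathrm{AV}_x(w_\rho)$ is the conditional variance, under $Q^\circ$, of $Y$ winsorized at the levels $\rho$ and $\alpha$. It is therefore at most $C\rho^{1-2\xi}$. Taking $\rho^{1-\xi}\asymp\beta$ gives

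$$v(x,|\omega|^s)\le C|\omega|^{-s(2\xi-1)/(1-\xi)}. \tag{A.6}$$

The right side is integrable near zero because $\xi<1-r$. Since $v(x,\beta)=0$ for $\beta\ge\|w_0\|_*$, we have $V<\infty$.

We next express $v$ through Fisher information. In case (i), let $\mathcal D=C_c^2(0,1)$. In case (ii), let $\mathcal D$ consist of the $C^2$ functions on $(0,1)$ that vanish near $1$ and agree on $(0,\alpha]$ with an element of $\mathbb H$. For $u\in\mathcal D$, put

$$I_x(u)=\int_0^1\Bigl(\frac{\partial}{\partial p}\frac{u(p)}{q^\circ(p\,|\,x)}\Bigr)^2\mathrm dp .$$

This quantity is finite and continuous in $x$.

**Lemma 3.** *For $\beta>0$,*
$$v(x,\beta)=\sup\bigl\{(\langle w_0,u\rangle-\beta)_+^2/I_x(u):u\in\mathcal D,\ \|u\|_{\mathbb H}=1\bigr\}.$$
*In particular, $V>0$.*

*Proof.* Fix $x$ and put $\psi_w(z)=\int_0^\alpha w(p)q^\circ(p\,|\,x)(\mathbb 1\{z\le p\}-p)\,\mathrm dp$. Then $\int_0^1\psi_w=0$ and $\int_0^1\psi_w^2=\mathrm{AV}_x(w)$. For $G\in H_0^1(0,1)$,

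$$\int_0^1\psi_wG'=\langle w,q^\circ G\rangle. \tag{A.7}$$

If $u\in\mathcal D$, then $u/q^\circ\in H_0^1(0,1)$. In case (ii), this holds because $1/\zeta'$ and $\zeta/\zeta'$ have limits at zero, and a nonzero limit would make $\zeta$ bounded there. For feasible $w$ and $\|u\|_{\mathbb H}=1$, we get

$$\langle w_0,u\rangle-\beta\le\langle w,u\rangle\le\bigl(\mathrm{AV}_x(w)I_x(u)\bigr)^{1/2}.$$

So $v$ is at least the supremum.

Conversely, let $0<v'<v(x,\beta)$. The convex symmetric set $\{w\in\mathcal W:\mathrm{AV}_x(w)\le v'\}$ is at distance at least $\beta$ from $w_0$ in the dual of $\mathbb H$. By separation, some unit vector $u\in\mathbb H$ satisfies $\langle w,u\rangle\le\langle w_0,u\rangle-\beta$ on this set. The functional $\psi_w\mapsto\langle w,u\rangle$ is nonzero and has norm at most $(\langle w_0,u\rangle-\beta)/\sqrt{v'}$. By the Riesz theorem and (A.7), there is $G\in H_0^1(0,1)$ with $u=q^\circ G$ on $(0,\alpha]$ and

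$$v'\int_0^1G'^2\le(\langle w_0,u\rangle-\beta)_+^2 .$$

It remains to approximate $q^\circ G$ by elements of $\mathcal D$. In case (i), multiply $G$ by cutoffs that increase to one, vanish near the endpoints and have derivatives bounded by $C/\min(p,1-p)$. The products converge to $G$ in $H_0^1$ by Hardy's inequality. After multiplication by $q^\circ$, they converge to $u$ in $\mathbb H$ by dominated convergence. Mollification then gives elements of $\mathcal D$. In case (ii), subtract from $q^\circ G$ an extension of $u$ that lies in $\mathcal D$, and apply the same argument on $(\alpha,1)$. Normalizing the approximations and letting $v'\uparrow v$ completes the proof. ∎

**Part (a).** Fix a small $\varepsilon>0$. By Lemma 3, the integrand in (5.2) is a supremum of continuous functions of $(x,\omega)$, and hence of countably many of them. Monotone convergence and uniform continuity therefore provide a partition of $\mathcal X$ into dyadic cubes $\Omega$, finitely many disjoint bounded annuli away from the origin, and a unit direction $u\in\mathcal D$ for each cube and annulus, such that

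$$V_1:=\frac1{(2\pi)^d}\iint\frac{(A-\beta)_+^2}{\bar I}\,\mathrm d\omega\,\mathrm dx\ge V-\varepsilon>0 .$$

Here $A=\langle w_0,u\rangle$, $\bar I=\max_{x\in\Omega}g(x)I_x(u)$ and $\beta=|\omega|^s$, and $\omega$ ranges over the annuli. Define $V_2$ in the same way, with numerator $\beta(A-\beta)_+$. Choose $b\asymp T^{-1/(2s+d)}$ so that

$$V_2/(Tb^d)=(1-\varepsilon)L^2b^{2s}. \tag{A.8}$$

*The prior.* The functions $|\Omega|^{-1/2}(\cos\omega^\top x+\sin\omega^\top x)$, with $\omega\in2\pi|\Omega|^{-1/d}\mathbb Z^d$, are orthonormal on $\Omega$. Keep the pairs $i=(\Omega,\omega)$ for which $b\omega$ lies in one of the annuli and $A>|b\omega|^s$. Denote the corresponding objects by $\phi_i$, $u_i$, $A_i$, $\bar I_i$ and $\beta_i=|b\omega|^s$. Take windows $\chi_\Omega$ equal to one outside a fraction $\varepsilon$ of $\Omega$, and set

$$Q^\theta(p\,|\,x)=Q^\circ(p\,|\,x)+\sum_i\theta_i\,\chi_\Omega(x)\phi_i(x)u_i(p).$$

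Let $\sigma_i^2=(A_i/\beta_i-1)/(T\bar I_i)$. Let the ratios $\theta_i/\sigma_i$ be iid, with a smooth compactly supported density that has second moment at most $1$ and Fisher information at most $1+\varepsilon$.

There are $O(b^{-d})$ coefficients, each $O(T^{-1/2})$. Since $s>d/2$, it follows that $\sum_i|\theta_i|\to0$ uniformly. Also $|u_i'|\le Cq^\circ$. For large $T$, therefore, $Q^\theta$ is a CQF with $|q^\theta/q^\circ-1|\le\delta$.

All frequencies are of order $1/b$, so Leibniz's rule and orthogonality give

$$\|Q^\theta-Q^\circ\|_{s,\mathbb H}^2\le(1+O(b))\,b^{-2s}\sum_i\beta_i^2\theta_i^2 .$$

By Riemann summation and (A.8), the right side has mean at most $(1-\varepsilon)L^2+o(1)$. Its variance is $O(b^d)$. Thus $Q^\theta\in\mathcal N_\delta$ with prior probability tending to one.

All the functions $\tau^\theta$ lie in an $L^2$ ball of radius $CT^{-r}$. Projecting an estimator on this ball does not increase its loss and makes the loss $O(T^{-2r})$. Hence the minimax risk over $\mathcal N_\delta$ is at least the Bayes risk minus $o(T^{-2r})$.

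*The information.* The support of the conditional density does not depend on $\theta$, and on it the density is continuously differentiable in $\theta$. Differentiating $Q^\theta(F^\theta(y\,|\,x)\,|\,x)=y$ shows that the score for $\theta_i$ is

$$-\chi_\Omega(x)\phi_i(x)\,\frac{\partial}{\partial p}\frac{u_i(p)}{q^\theta(p\,|\,x)}\qquad\text{at }p=F^\theta(y\,|\,x).$$

It has mean zero and vanishes near $p=1$. Near $p=0$, it vanishes in case (i), while in case (ii) $q^\theta$ is a multiple of $\zeta'$. Only finitely many directions occur, and their coefficients tend to zero uniformly. The information about $\theta_i$ in the sample is therefore continuous in $\theta$ and at most $(1+o(1))T\bar I_i$.

*The Bayes risk.* The van Trees inequality [7] bounds the Bayes risk for an affine function of a scalar parameter from below by the squared slope, divided by the sum of the average sample information and the prior information. The coefficient $\int_\Omega\tau^\theta\phi_i$ is affine in $\theta_i$, with slope $A_i\int\chi_\Omega\phi_i^2\ge(1-2\varepsilon)A_i$. Apply the inequality given the other coordinates, and sum using Bessel's inequality. For large $T$, the Bayes risk is at least $(1-2\varepsilon)^2/(1+\varepsilon)$ times

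$$\sum_i\frac{A_i^2}{T\bar I_i+\sigma_i^{-2}}=\sum_i\frac{A_i(A_i-\beta_i)}{T\bar I_i}=(1+o(1))\frac{V_1+V_2}{Tb^d}.$$

By (A.8) and (5.3), $(V_1+V_2)/(Tb^d)\ge(1-\varepsilon)\mathcal R(V-\varepsilon)T^{-2r}$. Letting $\varepsilon\to0$ proves (a).

**Part (b).** In view of part (a) and Theorem 2, it suffices to construct a WICQF estimator with nearly optimal risk. Its weights may depend on the class. Fix a small $\varepsilon>0$.

*Step 1: a finite family of weights.* We construct an arbitrarily small $\rho\in\{\rho_j\}$, a number $\omega_1>0$ and weights $W(x,\omega)\in\mathcal W$ supported on $(\rho,\alpha]$, such that

$$W=w_\rho\ \text{ for }|\omega|\le\omega_1,\qquad\|W-w_\rho\|_*\le|\omega|^s,\qquad\frac1{(2\pi)^d}\iint\frac{\mathrm{AV}_x(W)}{g(x)}\,\mathrm d\omega\,\mathrm dx\le V+\varepsilon . \tag{A.9}$$

The function $W$ will vanish for large $|\omega|$. It will be a step function with finitely many pieces, built on dyadic cubes, dyadic parts of the blocks $B_j$, and annuli whose radii are integer powers of $2^{1/2^i}$ for some $i$.

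The function $v(x,\cdot)$ is finite and convex on $(0,\infty)$, and hence continuous. The infimum (5.1) is thus unchanged if the constraint is made strict. By $L^2$ approximation, $w$ may then be restricted to a fixed sequence of dyadic step functions that contains zero.

Fix a small power of two $\omega_0$. Partition $\mathcal X\times\{|\omega|>\omega_0\}$ using cubes of side $2^{-i}$ and the annuli above. On each piece, consider those of the first $i$ step functions that satisfy the strict constraint at the inner radius. Choose one that minimizes the maximum of $\mathrm{AV}_x$ over the cube. For large $i$, the resulting variances are uniformly bounded and vanish outside a fixed bounded set. They converge pointwise to $v(x,|\omega|^s)$. By dominated convergence, this region contributes at most $V+\varepsilon/2$ to (A.9) for some $i$. The strict constraints reduce to finitely many inequalities, so they persist when $w_0$ is replaced by $w_\rho$ with $\rho$ small.

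On each annulus $2^{-l}<|\omega|\le2^{1-l}\le\omega_0$, take $W=w_{\max(\rho,\rho_j)}$, where $\rho_j$ is the largest block endpoint with $C_1\rho_j^{1-\xi}\le2^{-ls}$. This choice satisfies the first two conditions in (A.9). Its variance obeys the bound in (A.6) for every $\rho$. It therefore contributes at most $\varepsilon/2$ if $\omega_0$ was chosen small enough.

*Step 2: the estimator.* Let $b_*$ be the minimizer in (5.3), and let $b\sim b_*T^{-1/(2s+d)}$ be an integer power of $2^{1/2^m}$. Take a local quantile estimator with $k=s$ and $n=\lfloor2^{-i'}T\rfloor$, for a fixed $i'$ with $2^{-i'}\le\varepsilon$. Choose $h\asymp T^{-1/(2s+d)}$ with a constant so small that $\int_\rho^\alpha\|a_p\|^2\mathrm dp\le\varepsilon^2T^{-2r}$. By Lemma 2, uniformly in $p\in[\rho,\alpha]$,

$$\mathbb E\,e_p(x)^2\le CT^{-2r},\qquad\mathbb E\int|\tilde Q_p-Q_p|^4\,\mathrm dx=o(T^{-2r}). \tag{A.10}$$

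Next choose $\varepsilon'>0$, and a dyadic step function $\kappa(p,x)$ with $|\kappa g/q^\circ-1|\le\varepsilon'$ on $(\rho,\alpha]\times\mathcal X$. Refine the cubes $\Omega$ so that $\kappa$ and $W=W_\Omega(\omega)$ do not depend on $x$ within a cube. Finally, choose windows $\chi_\Omega$. Put $\hat Q_p=\tilde Q_p+\kappa(p,\cdot)\Psi_p$, let $\mathcal F$ be the Fourier transform in $x$, and define

$$\tau^\dagger=\sum_\Omega\chi_\Omega\,\mathcal F^{-1}\bigl\langle W_\Omega(b\omega),\mathcal F(\chi_\Omega\hat Q)(\omega)\bigr\rangle+\Bigl(1-\sum_\Omega\chi_\Omega^2\Bigr)\langle w_\rho,\tilde Q\rangle+\frac1\alpha\sum_j\tilde Q^{(j)}_{B_j}. \tag{A.11}$$

The last sum runs over $T^{-1}\log^4T\le\rho_j\le\rho$. The estimator $\tilde Q^{(j)}$ has the tuning $(\lfloor T/2\rfloor,h_j,s)$ used for Theorem 1, with $K(p)=p^{-1}\log T$. For large $T$, $\tau^\dagger$ is a linear combination of the curves (2.1).

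Let $\tau_\rho=\langle w_\rho,Q\rangle$. We compare the three terms of (A.11) with $\sum\chi_\Omega^2\tau_\rho$, $(1-\sum\chi_\Omega^2)\tau_\rho$ and $\tau-\tau_\rho$, respectively.

*Step 3: the last two terms.* By (A.2) and (A.4), the error of the third term in $\|\cdot\|_E$ is at most

$$C\rho^{1-\xi-r}T^{-r}+C(\log T)^2e^{-c(\log T)^{8r}}+C(T^{-1}\log^4T)^{1-\xi},$$

with $C$ independent of $\rho$. Since $8r>2$ and $1-\xi>r$, this is eventually below $\varepsilon T^{-r}$ if $\rho$ was chosen small.

By Lemma 1 and (A.10), the error of the second term is at most $(5\alpha^{-1/2}\varepsilon+C\|1-\sum\chi_\Omega^2\|)T^{-r}$. We choose the windows so that $C\|1-\sum\chi_\Omega^2\|\le\varepsilon$.

*Step 4: the bias of the first term.* Given the first $n$ observations, the mean of $\hat Q_p$ has density

$$\tilde Q_p+\kappa g\,\bigl(p-F(\tilde Q_p\,|\,\cdot)\bigr)=:Q_p+R_p .$$

If $|\tilde Q_p-Q_p|$ is below a small threshold that depends on $\varepsilon'$, the mean value theorem and the continuity of $q^\circ$ give $|R_p|\le C(\varepsilon'+\delta)|\tilde Q_p-Q_p|$. Above the threshold, $|R_p|\le C_{\varepsilon'}|\tilde Q_p-Q_p|^2$.

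The windows have disjoint supports, so $\|\sum\chi_\Omega f_\Omega\|^2\le\sum\|f_\Omega\|^2_{L^2(\mathbb R^d)}$. We use this inequality with Plancherel's identity from now on. As $W$ is bounded, (A.10) shows that $R$ contributes at most $C(\varepsilon'+\delta)T^{-r}+o(T^{-r})$ to the bias in $\|\cdot\|_E$. Here $C$ does not depend on $\varepsilon'$, $\delta$, the refinement or the windows. For small $\varepsilon'$ and $\delta$, this contribution is eventually below $\varepsilon T^{-r}$.

The rest of the bias is $\sum\chi_\Omega\mathcal F^{-1}\langle W_\Omega(b\omega)-w_\rho,\mathcal F(\chi_\Omega Q)\rangle$. By (A.9), it involves only frequencies $|\omega|>\omega_1/b$. Write $Q=Q^\circ+\Delta$. The fixed function $Q^\circ$ contributes $o(b^s)$, by C.2 and dominated convergence. By (A.9), the squared norm of the contribution of $\Delta$ is at most

$$\frac{b^{2s}}{(2\pi)^d}\sum_\Omega\int_{|\omega|>\omega_1/b}\bigl\|\mathcal F\nabla^s(\chi_\Omega\Delta)(\omega)\bigr\|_{\mathbb H}^2\,\mathrm d\omega .$$

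The difference $\nabla^s(\chi_\Omega\Delta)-\chi_\Omega\nabla^s\Delta$ involves derivatives of $\Delta$ of order below $s$. It is thus bounded in $H^1(\mathbb R^d;\mathbb H)$, and its part at these frequencies has norm $O(b)$. Since $\sum\chi_\Omega^2\le1$, the display is at most $b^{2s}(L+O(b))^2$.

*Step 5: the variance of the first term.* The score is an average of $T_1-n$ conditionally independent terms. The expected integrated conditional variance is therefore at most

$$\frac1{(T_1-n)(2\pi b)^d}\int\mathbb E\Bigl[\int_\rho^\alpha W(X,\omega)(p)\,\kappa(p,X)\bigl(p-\mathbb 1\{Y\le\tilde Q_p(X)\}\bigr)\mathrm dp\Bigr]^2\mathrm d\omega ,$$

where $(X,Y)$ is a new observation. The integrand is bounded and has bounded support. By (A.3) and (A.10), replacing the indicator by $\mathbb 1\{U\le p\}$ changes the integral by $o(1)$. Replacing $\kappa$ by $q^\circ/g$ changes it by $O(\varepsilon')$. After these replacements, the expectation equals $\int\mathrm{AV}_x(W)/g(x)\,\mathrm dx$. For small $\varepsilon'$, the variance is thus at most $(V+2\varepsilon+o(1))/((1-\varepsilon)Tb^d)$.

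Add the squared bias and the variance, and include Step 3 by the triangle inequality. For small $\delta$ we obtain

$$\limsup_{T\to\infty}T^{2r}\sup_{\mathcal N_\delta}\mathbb E\|\tau^\dagger-\tau\|^2\le Vb_*^{-d}+L^2b_*^{2s}+C\varepsilon,$$

with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves (b). ∎

### Proof of Theorem 4

Write $\lambda=(1-\beta/\|w_0\|_*)_+$.

(a) If $\lambda<\lambda'\le1$, then $\lambda'w_\rho$ is feasible in (5.1) for small $\rho$. The kernel $\min(p,z)-pz$ is nonnegative, so $\mathrm{AV}_x(w_\rho)\uparrow\mathrm{AV}_x(w_0)$ as $\rho\downarrow0$. Hence $v(x,\beta)\le\lambda^2\mathrm{AV}_x(w_0)$ for $\beta<\|w_0\|_*$, and $V\le V_0$.

Given $X_t=x$, the response $Z_t^0$ has mean $\tau(x)$. Its variance is $\mathrm{AV}_x(w_0)$ with $q$ in place of $q^\circ$, which is at least $\varsigma^2(x):=(1-\delta)^2\mathrm{AV}_x(w_\rho)$. The risk of a linear smoother depends only on the conditional means and variances, and it increases with the variances. It is therefore at least the risk of the same smoother applied to Gaussian responses with mean $\tau$ and variance $\varsigma^2$.

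Repeat the proof of Theorem 3(a) in this Gaussian model. Use a single unit direction $u\in\mathcal D$ with $A=\langle w_0,u\rangle>0$, so that $I_x(u)$ is replaced by $A^2/\varsigma^2(x)$. The resulting lower bound is $\mathcal R$ evaluated at

$$\frac1{(2\pi)^d}\iint\Bigl(1-\frac{|\omega|^s}A\Bigr)_+^2\frac{\varsigma^2(x)}{g(x)}\,\mathrm d\omega\,\mathrm dx .$$

Now let $A\uparrow\|w_0\|_*$, $\rho\downarrow0$ and $\delta\downarrow0$.

(b) We may assume that $V_0<\infty$. Fix $x$ with $\mathrm{AV}_x(w_0)<\infty$, and put

$$J(p)=\int_0^\alpha[\min(p,z)-pz]\,q^\circ(z\,|\,x)\,\mathrm dz .$$

Suppose that $q^\circ J$ is not constant on $(0,\alpha]$. Then some $w\in\mathcal W$ has $\int w=0$ and $\int wq^\circ J<0$. Let $0<\beta<\|w_0\|_*$. Since $w$ is orthogonal to $w_0$, for small $\epsilon>0$ the weight $\lambda'w_0+\epsilon w$ satisfies the bias constraint strictly with some $\lambda'=\lambda+O(\epsilon^2)$. Its variance is $\lambda^2\mathrm{AV}_x(w_0)-c\epsilon+O(\epsilon^2)$, which is below $\lambda^2\mathrm{AV}_x(w_0)$. Both strict inequalities persist for $\lambda'w_\rho+\epsilon w\in\mathcal W$ with $\rho$ small. Hence $v(x,\beta)<\lambda^2\mathrm{AV}_x(w_0)$.

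So $V=V_0$ forces $1/q^\circ=c_xJ$, with $c_x>0$, for almost every $x$. At $y=Q^\circ(p\,|\,x)$, the derivative in $y$ of the conditional log-density is $\partial_p(1/q^\circ)=c_xJ'(p)$. Since $J''=-q^\circ$, this derivative is a constant minus $c_xy$. Also $J(0+)=0$, so the density vanishes at its lower endpoint, which must then be $-\infty$. The left tail is therefore Gaussian.

(c) If $w\in\mathcal W$ satisfies (1.1), then $\|w-w_0\|_*=0$, so $\lambda w$ is feasible in (5.1). This gives $V\le(1-\mathrm{eff})V_0$.

For the GP tail, take $\sigma(x)=1$ and the basis $u_1=p^{-\gamma}$, $u_2=p^{-\gamma}-\alpha^{-\gamma}$ of $\mathbb H$. Let $G_i=u_i/\zeta'$ on $(0,\alpha]$, continued linearly to zero at $1$. By (A.7), the constraints (1.1) read $\int\psi_wG_i'=\langle w_0,u_i\rangle$ for $i=1,2$.

The functions $\psi_w$ are dense in the space of mean-zero $L^2$ functions that are constant on $(\alpha,1)$. This space contains $G_1'$ and $G_2'$, which are orthogonal, with squared norms $\alpha/(1-\alpha)$ and $\alpha\gamma^2/(1+2\gamma)$. The values $\langle w_0,u_i\rangle$ are $\alpha^{-\gamma}/(1-\gamma)$ and $\gamma\alpha^{-\gamma}/(1-\gamma)$. The infimum of the variance is therefore

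$$\sum_{i=1}^2\frac{\langle w_0,u_i\rangle^2}{\int G_i'^2}=\frac{2-\alpha+2\gamma}{\alpha^{1+2\gamma}(1-\gamma)^2}.$$

Direct integration gives

$$\mathrm{AV}_x(w_0)=\frac{1-\alpha+(1-2\gamma)^{-1}}{\alpha^{1+2\gamma}(1-\gamma)^2}.$$

The ratio of the last two displays is (6.1). ∎
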